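\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}

\title{Short Proofs of Risk Bounds for Random Partition Ensembles\\ under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under covariate shift, a local averaging estimator may have little training data near the points where it is tested. Clemens-Sewall and O'Reilly recently bounded the risk of ensembles of random partitions in this setting. They deduced that the Mondrian kernel estimator with $M\ge\alpha+2$ partitions attains the minimax-optimal rate on a one-dimensional shift of severity $\alpha$. We give short, self-contained proofs of their risk bounds and of this rate. The general bound needs only the mean and variance of one count. The rate follows because the cells containing a test point cover a ball whose radius is the largest of $M$ exponential variables. The same argument works for every STIT tessellation in every dimension, and for every shift whose integrated transfer exponent is less than $M$. In particular, $M\geq \alpha+1$ suffices.
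\end{abstract}

\section{Introduction}

In regression under covariate shift, the training features and the test features have different distributions, but the regression function is shared. The difficulty of the problem depends on how much training mass lies near a typical test point. Transfer exponents quantify this and determine the minimax rates, which are attained by nearest neighbors, top-hat kernels, and dyadic trees \cite{KM,PMW,GK}.

Clemens-Sewall and O'Reilly \cite{CO} extended this theory to kernel estimators built from $M$ random partitions. Their main result has three stages. The first is a pointwise risk bound for general partitions (their Theorem 1). The second is an integrated bound for STIT tessellations (their Theorem 2). The third is the rate $n^{-2\beta/(2\beta+\alpha)}$ for $\beta$-H\"older regression with a uniform target, a source density proportional to $x^\alpha$, and $M\ge\alpha+2$ (their Proposition 4).

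We reprove all three stages, as Theorem \ref{tm:pointwise}, Theorem \ref{tm:STIT}, and Proposition \ref{pr:example}. No proof relies on a result of \cite{CO}. The only nonelementary input is the standard description \eqref{eq:cell} of a STIT cell as an intersection of Poisson half-spaces, which is also the starting point in \cite{CO}.

\subsection{Comparison with the Original Proofs}

The largest simplification is in the third stage. The proof in \cite{CO} divides the range of the test point into three random regions. It treats two of them with inverse moments of Gamma variables, and the last with a moment generating function and a truncation at $n$. We instead observe that the union of the cells contains a ball about the test point. Its radius $R$ is independent of that point, and $\Prob[R<r]$ is at most of order $(\lambda r)^M$, where $\lambda$ is the lifetime of the tessellation. A shift with exponent $\gamma$ costs $r^{-\gamma}$ on a ball of radius $r$, so the ensemble pays $\E[R^{-\gamma}]$. This is of order $\lambda^\gamma$ as soon as $M>\gamma$.

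In the first stage, \cite{CO} controls a random denominator through a lemma on two binomial variables, proved by applying Bernstein's inequality to each in turn. We use the identity $s^2/N=(N-s)^2/N+2s-N$, which also lowers the constant $18$ to $3$.

In the second stage, \cite{CO} quotes a tail bound for the diameter of a STIT cell and treats the Mondrian separately with sub-exponential norms. One direct computation covers both cases here.

\subsection{Notation}

Following \cite{CO}, the source distribution is $\nu$, the target is $\mu$, and the test point is $X\sim\mu$. Of the $n$ training features, $n_\nu\ge0$ have law $\nu$ and $n_\mu=n-n_\nu\geq 0$ have law $\mu$. Their average law is
\[
\rho:=\frac{n_\nu}{n}\,\nu+\frac{n_\mu}{n}\,\mu .
\]
We write $B(x,r)$ for the open ball, $\wedge$ and $\vee$ for minimum and maximum, and $t_+=t\vee0$. We set $1/0=\infty$. The norm is arbitrary in Sections \ref{sc:discrepancy} and \ref{sc:general}. For STIT tessellations we take it to be Euclidean, since a change of norm affects only constants.

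\subsection{Related Work on Discrepancies and Random Cells}

Pathak, Ma, and Wainwright \cite{PMW} introduced the following measure of shift. Its name comes from \cite{GK}.

\begin{definition}\label{df:exponent}
The pair $(\rho,\mu)$ has \emph{integrated transfer exponent} $\gamma>0$, with constant $c_\gamma$, if
\[
\E\left[\frac1{\rho(B(X,r))}\right]\le c_\gamma r^{-\gamma}\qquad\text{for all }0<r\le1 .
\]
\end{definition}

Closed balls give the same condition, by continuity of the right-hand side. For $d=1$, $n_\nu=n$, and $\gamma\geq1$, the minimax rate over pairs with exponent $\gamma$ is $n^{-2\beta/(2\beta+\gamma)}$ \cite[Theorem 2]{PMW}. This is the lower bound invoked in \cite{CO}, and ``minimax-optimal'' refers to it throughout. It is a worst case over pairs. For an individual pair, design-adaptive estimators can converge faster \cite{SZ,Z}.

Several of our ingredients are classical. The bias and variance of a weighted average are bounded as in \cite{GKKW}. The exponential law of the distance from a point to its cell boundary is a basic property of Poisson hyperplanes, going back at least to Miles \cite{Miles}. Enclosing a cell by hyperplanes from finitely many spherical caps is a standard device in stochastic geometry; see \cite{HS} for the resulting tail bounds. The exponent of the polynomial shift was computed in \cite{PMW,GK}, and the idea that ensembling offsets small cells is from \cite{CKU,CO}. What we add is the reduction of the ensemble's discrepancy to Definition \ref{df:exponent} at a random radius, together with the shorter route through the other steps.

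\subsection{Background on Partitions}

Let $\mathcal P^{(1)},\dots,\mathcal P^{(M)}$ be random partitions of $\R^d$ into Borel sets. The cell of $\mathcal P^{(m)}$ containing $x$ is $Z_x^m$, and
\[
U_x:=\bigcup_{m=1}^M Z_x^m .
\]

\begin{hypothesis}[Independence]\label{as:independence}
The collection of partitions, the training data, and the test point $X$ are independent of one another.
\end{hypothesis}

\subsection{Organization}

Section \ref{sc:discrepancy} compares the discrepancy of an ensemble with that of a ball. Section \ref{sc:general} states the pointwise risk bound, Section \ref{sc:STIT} applies it to STIT tessellations, and Section \ref{sc:example} treats the polynomial shift. The remaining proofs follow the conclusion.

\section{Partition-based Discrepancies from Random Balls}\label{sc:discrepancy}

The variance of the ensemble is governed by the following quantity from \cite{CO}.

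\begin{definition}
The \emph{integrated $\mathcal P^M$-transfer discrepancy} of $(\rho,\mu)$ is $\E[1/\rho(U_X)]$, with the expectation taken over both $X$ and the partitions.
\end{definition}

To bound it, we only need a ball inside $U_X$ that is rarely small.

\begin{lemma}\label{lm:ball}
Let $(\rho,\mu)$ have integrated transfer exponent $\gamma<M$. Suppose $U_X\supseteq B(X,R)$, where $R$ is independent of $X$ and, for some $b,\ell\ge1$,
\[
\Prob[R<r]\le b\,(\ell r)^M\qquad\text{for all }r>0 .
\]
Then
\[
\E\left[\frac1{\rho(U_X)}\right]\le b\,c_\gamma\,\frac{M}{M-\gamma}\,\ell^\gamma .
\]
\end{lemma}

\begin{proof}
Put $V=1\wedge\ell R$. The radius $V/\ell$ is at most $1\wedge R$ and is independent of $X$. Conditioning on it and applying Definition \ref{df:exponent} gives $\E[1/\rho(U_X)]\le c_\gamma\ell^\gamma\,\E[V^{-\gamma}]$. Since $\Prob[V<t]\le bt^M$ for $0<t\le1$,
\[
\E[V^{-\gamma}]=1+\int_0^1\gamma t^{-\gamma-1}\,\Prob[V<t]\,dt\le1+\frac{b\gamma}{M-\gamma}\le\frac{bM}{M-\gamma}. \qedhere
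\]
\end{proof}

\section{Risk Bound for Arbitrary Partitions}\label{sc:general}

Given training data $\{(X_i,Y_i)\}_{i=1}^n$ and a point $x$, let $K_i=\#\{m:X_i\in Z_x^m\}$. The partition-based kernel estimator \cite{Scornet,CO} is
\[
\hat f(x)=\sum_{i=1}^n w_iY_i,\qquad w_i=\frac{K_i}{\sum_{j=1}^n K_j},
\]
with $\hat f(x)=0$ when every $K_i$ vanishes. The next three hypotheses, like Hypothesis \ref{as:independence}, hold in the setting of \cite{CO}.

\begin{hypothesis}[Features]\label{as:features}
The features $X_1,\dots,X_n$ are pairwise independent. The set $\supp(\nu)$ is compact and contains $\supp(\mu)$.
\end{hypothesis}

\begin{hypothesis}[Smoothness]\label{as:smooth}
For some $\beta\in(0,1]$ and $L\geq 0$, the function $f^*:\supp(\nu)\to\R$ satisfies $|f^*(x)-f^*(x')|\le L\|x-x'\|^\beta$.
\end{hypothesis}

\begin{hypothesis}[Labels]\label{as:labels}
For source and target data alike, $Y_i=f^*(X_i)+\xi_i$. Given the features, the $\xi_i$ are uncorrelated, with mean zero and variance at most $\sigma^2$.
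\end{hypothesis}

\begin{theorem}\label{tm:pointwise}
Under Hypotheses \ref{as:independence} to \ref{as:labels}, every $x\in\supp(\mu)$ satisfies
\[
\E\big[(\hat f(x)-f^*(x))^2\big]\le L^2\,\E\Big[\max_{m}\diam\big(Z_x^m\cap\supp(\nu)\big)^{2\beta}\Big]
+\frac{3M\sigma^2+f^*(x)^2}{n}\,\E\left[n\wedge\frac1{\rho(U_x)}\right].
\]
\end{theorem}

This is Theorem 1 of \cite{CO} with $3$ in place of $18$. The cells need not be convex, and the partitions may depend on one another. Section \ref{sc:proof_pointwise} contains the proof.

\section{Risk and Rates for STIT Kernel Estimators}\label{sc:STIT}

From now on, the partitions are independent STIT tessellations with a common lifetime $\lambda>0$ and directional distribution $\phi$. Here $\phi$ is an even probability measure on $\Sph$ whose support spans $\R^d$. Specifying $\phi$ is equivalent to specifying the normalized zonoid $\Pi$ used in \cite{CO}.

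\subsection{The STIT Cell}

A STIT tessellation is stationary, and its cell containing the origin has the same law as that of the Poisson hyperplane tessellation with the same parameters \cite[Section 2.3]{OT}. Explicitly, let $\eta$ be a Poisson process on $\Sph\times(0,\infty)$ with intensity $2\lambda\,\phi(du)\,dt$. Then, for every $x$ and up to the boundary of the cell,
\begin{equation}\label{eq:cell}
Z_x^m-x\ \overset{\mathrm{law}}{=}\ \{z\in\R^d:\langle z,u\rangle\le t\text{ for all }(u,t)\in\eta\}.
\end{equation}
For a Borel set $A\subseteq\Sph$ with $\phi(A)>0$, let $\tau(A)$ be the least $t$ among the points $(u,t)\in\eta$ with $u\in A$. By the definition of a Poisson process, $\tau(A)$ is exponential with rate $2\lambda\phi(A)$, and disjoint sets $A$ give independent variables.

The Mondrian is the case where $\phi$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$. When $d=1$, its cell extends to the left and right of $x$ by independent exponential lengths of rate $\lambda$.

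\subsection{The STIT Discrepancy}

\begin{proposition}\label{pr:transfer}
Assume Hypothesis \ref{as:independence}. If $(\rho,\mu)$ has integrated transfer exponent $\gamma<M$, then
\[
\E\left[\frac1{\rho(U_X)}\right]\le c_\gamma\,\frac{M}{M-\gamma}\,(1\vee2\lambda)^\gamma .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:cell}, the distance from $x$ to the boundary of $Z_x^m$ has the law of $\tau(\Sph)$, which is exponential with rate $2\lambda$ for every $x$. Let $R$ be the largest of these $M$ distances at $x=X$. Then $R$ is independent of $X$, the union $U_X$ contains $B(X,R)$, and $\Prob[R<r]=(1-e^{-2\lambda r})^M\le(2\lambda r)^M$. Apply Lemma \ref{lm:ball} with $b=1$ and $\ell=1\vee2\lambda$.
\end{proof}

\subsection{Integrated Risk and Convergence Rate}

The same exponential variables bound the cells from outside, as we show in Section \ref{sc:proof_bias}.

\begin{lemma}\label{lm:bias}
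There is a constant $c_\phi$, depending only on $\phi$, such that for all $x\in\R^d$, $M\geq1$, and $\beta\in(0,1]$,
\[
\E\Big[\max_m\diam(Z_x^m)^{2\beta}\Big]\le\left(\frac{c_\phi\log(eM)}{\lambda}\right)^{2\beta}.
\]
For the Mondrian, one may take $c_\phi=4d^{3/2}$.\footnote{The Mondrian case of Lemma 2 in \cite{CO} is proved in the convention of \cite{MGS}, where the lifetime is the rate $\lambda'=\lambda/d$ of cuts along each axis. In that convention our bound is $(16d)^\beta\log^{2\beta}(eM)/(\lambda')^{2\beta}$, which has the same dependence on $d$ and $M\geq2$ as theirs.}
\end{lemma}

Integrating Theorem \ref{tm:pointwise} over $x\sim\mu$ and inserting Lemma \ref{lm:bias} gives the second stage.

\begin{theorem}\label{tm:STIT}
Under Hypotheses \ref{as:independence} to \ref{as:labels}, the STIT kernel estimator satisfies
\[
\E\big[(\hat f(X)-f^*(X))^2\big]\le L^2\left(\frac{c_\phi\log(eM)}{\lambda}\right)^{2\beta}
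+\frac{3M\sigma^2+\|f^*\|_\infty^2}{n}\,\E\left[n\wedge\frac1{\rho(U_X)}\right].
\]
\end{theorem}

Since $\log(eM)\le2\,(1\vee\log(dM))$, this implies Theorem 2 of \cite{CO}. Together with Proposition \ref{pr:transfer}, it bounds the risk by a multiple of $\lambda^{-2\beta}+\lambda^\gamma/n$ for $\lambda\geq1$. Balancing the two terms yields a rate whose only assumption on the shift is Definition \ref{df:exponent}.

\begin{corollary}\label{cr:rate}
Assume Hypotheses \ref{as:independence} to \ref{as:labels}, and let $(\rho,\mu)$ have integrated transfer exponent $\gamma<M$. With $\lambda=n^{1/(2\beta+\gamma)}$, the integrated risk is at most $c\,n^{-2\beta/(2\beta+\gamma)}$. The constant $c$ depends only on $\gamma$, $c_\gamma$, $M$, $\phi$, $L$, $\sigma^2$, and $\|f^*\|_\infty$.
\end{corollary}

\section{Mondrian Kernel Estimator on the Polynomial Shift}\label{sc:example}

\begin{hypothesis}[Polynomial Shift]\label{as:polynomial}
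We have $d=1$ and $n_\nu=n$. The target $\mu$ is uniform on $[0,1]$, and $\nu$ has density $(\alpha+1)x^\alpha$ on $[0,1]$ for a real number $\alpha>1$.
\end{hypothesis}

The rate for this shift is a case of Corollary \ref{cr:rate}. We state an explicit bound in order to recover the dependence on $\alpha$ and $M$ in \cite{CO} as well. Its proof is in Section \ref{sc:proof_example}.

\begin{proposition}\label{pr:example}
Assume Hypotheses \ref{as:independence} to \ref{as:polynomial}, and let $M>\alpha$. Then
\begin{equation}\label{eq:example_discrepancy}
\E\left[\frac1{\nu(U_X)}\right]\le\frac{2\alpha}{\alpha-1}\cdot\frac{M}{M-\alpha}\,(1\vee\lambda)^\alpha,
\end{equation}
and consequently
\begin{equation}\label{eq:example_risk}
\E\big[(\hat f(X)-f^*(X))^2\big]\le L^2\left(\frac{4\log(eM)}{\lambda}\right)^{2\beta}
+\big(3M\sigma^2+\|f^*\|_\infty^2\big)\,\frac{2\alpha}{\alpha-1}\cdot\frac{M}{M-\alpha}\cdot\frac{(1\vee\lambda)^\alpha}{n}.
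\end{equation}
For fixed $M$, the choice $\lambda\asymp n^{1/(2\beta+\alpha)}$ gives the minimax-optimal rate $n^{-2\beta/(2\beta+\alpha)}$.
\end{proposition}

\begin{remark}
Proposition 4 of \cite{CO} takes integers $\alpha\ge2$ and $M\ge\alpha+2$. Up to a factor depending on $L$, $\sigma^2$, and $\|f^*\|_\infty$, it bounds the risk by
\[
\frac{\log^{2\beta}M}{\lambda^{2\beta}}+\frac{\lambda^\alpha}{n}\left(\frac{M^2}{(1-\frac{\alpha+1}{M})^{\alpha+1}}+\frac{M}{(1-\frac\alpha M)^\alpha}\right)+\frac{M^3e^{-\lambda}}{n\lambda}+M^3e^{-\lambda/2}.
\]
This follows from \eqref{eq:example_risk}. The first terms agree up to such a factor. So does the second term of \eqref{eq:example_risk} with $M(1-\alpha/M)^{-1}(1\vee\lambda)^\alpha/n$. The latter is at most $M(1-\alpha/M)^{-\alpha}\lambda^\alpha/n$ when $\lambda\ge1$, and at most $M^2\leq M^3e^{-\lambda/2}$ when $\lambda<1$.
\end{remark}

\begin{remark}
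For integer $\alpha$, Proposition 3 of \cite{CO} shows that the discrepancy is infinite when $M\le\alpha$. Thus \eqref{eq:example_discrepancy}, which includes the remaining case $M=\alpha+1$, covers exactly the ensemble sizes for which it is finite.
\end{remark}

Proposition 4 of \cite{CO} also asserts the rate when $M$ grows polynomially with $\lambda$. Neither its displayed bound nor \eqref{eq:example_risk} gives this, because both increase with $M$. The assertion is true, even without an upper limit on $M$. We prove it in Section \ref{sc:proof_large}; nothing above depends on that section.

\begin{proposition}\label{pr:large}
Assume Hypotheses \ref{as:independence} to \ref{as:polynomial}. For all $M>\alpha$ and $\lambda\ge1$,
\[
\E\big[(\hat f(X)-f^*(X))^2\big]\le c\left(\frac1{\lambda^{2\beta}}+\frac{\lambda^\alpha}{n}\right),
\]
where $c$ depends only on $\alpha$, $L$, $\sigma^2$, and $\|f^*\|_\infty$.
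\end{proposition}

\section{Conclusion}

The guarantees of \cite{CO} follow from a second-moment estimate and two comparisons of the cells with balls. The outer ball controls the bias, and the inner ball controls the variance. The inner ball also explains the required ensemble size. Each additional partition makes a ball of small radius $r$ less likely by a factor of order $\lambda r$, so $M$ partitions can absorb any integrated transfer exponent below $M$.

\section{Proof of Theorem \ref{tm:pointwise}}\label{sc:proof_pointwise}

\begin{proof}
Condition on the partitions throughout. Let $D=\max_m\diam(Z_x^m\cap\supp(\nu))$, and let $N$ be the number of features in $U_x$.

Suppose $N\ge1$. The weights $w_i$ sum to $1$, are at most $M/N$, and vanish unless $\|X_i-x\|\le D$. Therefore
\begin{equation}\label{eq:conditional}
\E\big[(\hat f(x)-f^*(x))^2\,\big|\,X_1,\dots,X_n\big]\le\Big(\sum_iw_i\big(f^*(X_i)-f^*(x)\big)\Big)^2+\sigma^2\sum_iw_i^2\le L^2D^{2\beta}+\frac{M\sigma^2}{N}.
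\end{equation}
If $N=0$, the squared error is $f^*(x)^2$. So the risk is at most $L^2D^{2\beta}+\E[Q]$, where $Q=M\sigma^2/N$ for $N\ge1$ and $Q=f^*(x)^2$ for $N=0$.

Put $s=\E[N]=n\rho(U_x)$. As $N$ is a sum of pairwise independent indicators, $\Var N\le s$. For $N\geq1$,
\[
\frac{s^2}{N}=\frac{(N-s)^2}{N}+2s-N\le(N-s)^2+2s,
\]
while $s^2=(N-s)^2$ for $N=0$. In both cases,
\[
s^2Q\le\big(M\sigma^2+f^*(x)^2\big)(N-s)^2+2M\sigma^2s .
\]
Taking expectations gives $s^2\,\E[Q]\le(3M\sigma^2+f^*(x)^2)\,s$. Since also $Q\le M\sigma^2+f^*(x)^2$, we obtain
\[
\E[Q]\le\big(3M\sigma^2+f^*(x)^2\big)\Big(1\wedge\frac1s\Big)=\frac{3M\sigma^2+f^*(x)^2}{n}\Big(n\wedge\frac1{\rho(U_x)}\Big).
\]
Averaging over the partitions finishes the proof.
\end{proof}

\section{Proof of Lemma \ref{lm:bias}}\label{sc:proof_bias}

\begin{proof}
Let $v_1,\dots,v_{2d}\in\supp(\phi)$ consist of a basis of $\R^d$ and its negatives. There is an $a>0$ such that $\sum_k\langle z,v_k\rangle_+^2\ge4a^2\|z\|^2$ for all $z$. Let $A_k$ be the set of unit vectors within $a/\sqrt{2d}$ of $v_k$. Then $q:=2\min_k\phi(A_k)$ is positive, and the triangle inequality in $\R^{2d}$ gives
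\begin{equation}\label{eq:caps}
\sum_{k=1}^{2d}\langle z,u_k\rangle_+^2\ge a^2\|z\|^2\qquad\text{for all }z\in\R^d\text{ and }u_k\in A_k .
\end{equation}
For the Mondrian, we instead take the $A_k$ to be the singletons $\{\pm e_j\}$, so that \eqref{eq:caps} holds with $a=1$ and $q=1/d$.

Represent the $M$ cells by \eqref{eq:cell}, and write $\tau_k^m$ for $\tau(A_k)$ in the $m$th process. Each $z\in Z_x^m-x$ satisfies $\langle z,u_k\rangle\le\tau_k^m$, where $u_k\in A_k$ is the direction attaining $\tau_k^m$. By \eqref{eq:caps}, $a^2\|z\|^2\le\sum_k(\tau_k^m)^2$. Hence
\[
\max_m\diam(Z_x^m)^2\le\frac{4}{(aq\lambda)^2}\sum_{k=1}^{2d}T_k^2,\qquad\text{where }T_k=q\lambda\max_m\tau_k^m .
\]
A union bound gives $\Prob[T_k>\log M+t]\le e^{-t}$, so $\E[T_k^2]^{1/2}\le\log M+\sqrt2\le\sqrt2\log(eM)$. This proves the case $\beta=1$ with $c_\phi=4\sqrt d/(aq)$. Jensen's inequality gives the case $\beta<1$.
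\end{proof}

\section{Proof of Proposition \ref{pr:example}}\label{sc:proof_example}

\begin{proof}
Let $x\in[0,1]$ and $0<r\le1$, and put $y=x\vee r$. The interval $(y-r,y)$ lies in $B(x,r)\cap[0,1]$, so
\begin{equation}\label{eq:mass}
\nu(B(x,r))\ge y^{\alpha+1}-(y-r)^{\alpha+1}\ge y^{\alpha+1}-(y-r)y^\alpha=ry^\alpha .
\end{equation}
It follows that
\[
\E\left[\frac1{\nu(B(X,r))}\right]\le\int_0^\infty\frac{dx}{r\,(x\vee r)^\alpha}=\frac{\alpha}{\alpha-1}\,r^{-\alpha}.
\]
The interval $U_X$ extends to each side of $X$ by the maximum of $M$ independent exponential variables of rate $\lambda$, independently of $X$. The shorter extent $R$ therefore satisfies $\Prob[R<r]\le2(\lambda r)^M$. Lemma \ref{lm:ball}, with $b=2$ and $\ell=1\vee\lambda$, gives \eqref{eq:example_discrepancy}. Theorem \ref{tm:STIT}, with $c_\phi=4$, then gives \eqref{eq:example_risk}.
\end{proof}

\section{Proof of Proposition \ref{pr:large}}\label{sc:proof_large}

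\begin{proof}
Fix $x\in[0,1]$ and condition on the partitions. Write $p_m=\nu(Z_x^m)$, which is almost surely positive, and $D_m=\diam(Z_x^m)$. The sum $S=\sum_iK_i/M$ has mean $s=(n/M)\sum_mp_m$. Its terms lie in $[0,1]$, so $\Var S\le s$, and Chebyshev's inequality gives $\Prob[S<s/2]\le4/s$. We split on this event, as is usual for such estimators (compare \cite{Scornet}).

Given the features, the risk is always at most $\sigma^2+4\|f^*\|_\infty^2$. When $S\ge s/2$, we have $w_i\le 2K_i/(Ms)\le2/s$. The first inequality in \eqref{eq:conditional} and Jensen's inequality then bound the risk by $(2/s)\big(\sigma^2+L^2\sum_i(K_i/M)|X_i-x|^{2\beta}\big)$. Averaging over the features, the risk given the partitions is at most
\begin{equation}\label{eq:large}
2L^2\,\frac{\sum_mp_mD_m^{2\beta}}{\sum_mp_m}+\frac{6\sigma^2+16\|f^*\|_\infty^2}{s}.
\end{equation}

For the second term, let $M_0=\lfloor\alpha\rfloor+1$ and form $G=\lfloor M/M_0\rfloor\geq M/(2M_0)$ disjoint groups of $M_0$ partitions. Let $U_x^g$ be the union of the cells in group $g$. Since $\sum_mp_m\ge\sum_g\nu(U_x^g)$, the inequality between arithmetic and harmonic means gives
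\[
\frac1s\le\frac{M}{nG^2}\sum_{g=1}^G\frac1{\nu(U_x^g)} .
\]
By \eqref{eq:example_discrepancy} for ensemble size $M_0$, the average of this over the partitions and $x\sim\mu$ is at most $\lambda^\alpha/n$ times a constant depending on $\alpha$.

For the first term, put $r=1/\lambda$, $y=x\vee r$, and $W_m=\lambda D_m$, which has the $\operatorname{Gamma}(2,1)$ law. Every point of $Z_x^m$ is at most $y(1+W_m)$, so $p_m\le ry^\alpha H_m$ with $H_m=(\alpha+1)(1+W_m)^{\alpha+1}\geq1$. Let $J_m$ count the indices $m'\neq m$ with $Z_x^{m'}\supseteq B(x,r)$. Each of them has $p_{m'}\ge ry^\alpha$ by \eqref{eq:mass}, whence
\[
\frac{p_m}{\sum_{m'}p_{m'}}\le\frac{H_m}{H_m+J_m}\le\frac{H_m}{1+J_m}.
\]
The count $J_m$ is $\operatorname{Binomial}(M-1,e^{-2})$ and is independent of $W_m$. As in \cite[Lemma 4.1]{GKKW},
\[
\E\left[\frac1{1+J_m}\right]=\int_0^1(1-e^{-2}+e^{-2}t)^{M-1}\,dt\le\frac{e^2}{M}.
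\]
Summing over $m$, the ratio in the first term of \eqref{eq:large} has expectation at most $e^2(\alpha+1)\,\E[(1+W_1)^{\alpha+3}]\,\lambda^{-2\beta}$, uniformly in $x$ and $M$.
\end{proof}

\end{document}
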